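\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\M}{\mathcal M}
\newcommand{\Q}{\mathcal Q}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\XX}{\mathbb X}
\newcommand{\YY}{\mathbb Y}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\dgm}{\mathrm{dgm}}
\newcommand{\Filt}{\mathrm{Filt}}

\begin{document}

\title[Convergence of Fermat distances via a block argument]{Gromov--Hausdorff convergence of Fermat distances via an elementary block argument}
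\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the problem of recovering a density-weighted geodesic distance on a closed submanifold of Euclidean space from a random sample. Fern\'andez, Borghini, Mindlin and Groisman showed that the sample, with its re-scaled Fermat distance, converges to the manifold in the Gromov--Hausdorff sense, with a stretched exponential bound on the probability of error. We give a short, self-contained proof of their theorem. It uses no earlier result on first-passage percolation, no subadditive ergodic theorem and no concentration inequality beyond the exponential Markov inequality. It also gives a smaller probability of error, $\exp(-\theta n^{1/(d+p+1)})$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation and Problem Statement}
What can be inferred about the shape of a point cloud depends on how distances between its points are measured. When the data lie on a manifold, it is useful to have a distance that follows the manifold and prefers well-sampled regions. The \emph{Fermat distance} does this by travelling from one data point to another and charging the $p$-th power of the length of each step, for some $p>1$.

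In mathematical terms, we are given a set $\XX_n$ of $n$ independent points with density $f$ on a $d$-dimensional manifold $\M\subseteq\RR^D$. The question is whether $\XX_n$, with the sample Fermat distance $d_{\XX_n,p}$, approximates $\M$ with the geodesic distance $d_{f,p}$ that weights length by $f^{-(p-1)/d}$. Fern\'andez, Borghini, Mindlin and Groisman answered it in the main theorem of \cite{FBMG}. There is a constant $\mu=\mu(p,d)>0$ such that, for every $\varepsilon>0$ and $\lambda\in\big((p-1)/pd,1/d\big)$, the distance $d_{n,p}=\mu^{-1}n^{(p-1)/d}d_{\XX_n,p}$ satisfies
\begin{equation}\label{eq:original}
\PP\Big(d_{GH}\big((\M,d_{f,p}),(\XX_n,d_{n,p})\big)>\varepsilon\Big)\le\exp\big(-\theta n^{(1-\lambda d)/(d+2p)}\big)
\end{equation}
for some $\theta>0$ and all large $n$. This is the basis for the use of Fermat distance in persistent homology.

The proof in \cite{FBMG} reduces \eqref{eq:original} to the main theorem of Hwang, Damelin and Hero \cite{HDH}. That theorem rests in turn on Talagrand's convex distance inequality \cite{Tal} and on the Euclidean first-passage percolation of Howard and Newman \cite{HN,HN2}. Our purpose is to replace this whole chain by a direct argument.

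\subsection{Contributions}
We prove the following statement.

\begin{theorem*}
Let $p>1$ and $d\ge1$. There is a constant $\mu=\mu(p,d)\in(0,\infty)$ with the following property. If $\M\subseteq\RR^D$ is a smooth, closed, connected $d$-dimensional submanifold, $f$ is a smooth positive density on $\M$ and $\varepsilon>0$, then
\[
\PP\Big(d_{GH}\big((\M,d_{f,p}),(\XX_n,d_{n,p})\big)>\varepsilon\Big)\le\exp\big(-\theta n^{1/(d+p+1)}\big)
\]
for some $\theta>0$ and all large $n$.
\end{theorem*}

Since $d+p+1<d+2p$, this implies \eqref{eq:original} for every admissible $\lambda$. Connectedness is implicit in \cite{FBMG}, as $d_{f,p}$ is not finite without it. Convergence of persistence diagrams follows with the same bound (Corollary \ref{cor:diagrams}).

The proof is built on three observations. The first two concern a homogeneous Poisson process in $\RR^d$, and the third carries them to $\M$.

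\begin{enumerate}
\item Define $\mu$ as the \emph{infimum}, over all lengths, of the expected cost per unit length. Concatenating segments of a nearly optimal length shows that the cost per unit length rarely exceeds $\mu$ by much. Its mean is at least $\mu$ by definition, so it also rarely falls much below $\mu$.
\item If balls of one fixed radius are rarely cheap to cross, a union bound shows that cheap long paths are exponentially unlikely. For small balls, which are usually empty, this gives $\mu>0$. For large balls it gives the sharp lower bound.
\item In a chart that sends Lebesgue measure to the sampling measure, a Poisson sample of $\M$ is \emph{exactly} homogeneous. Curvature, the variation of $f$ and the difference between chords and arcs all reduce to one deterministic factor close to $1$.
\end{enumerate}

In particular, we never need to count the vertices of an optimal path, or to prove that it stays near its endpoints.

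\subsection{Related Work}
The Poisson model was introduced in \cite{HN}, where the constant $\mu$ and a shape theorem are obtained through subadditive ergodic theory. Fluctuation bounds were proved in \cite{HN2}. The closest work to ours is \cite{HDH} together with \cite{FBMG}. In \cite{HDH} steps are measured by the geodesic distance of $\M$, and the exponent is $1/(d+2p)$ for pairs of points at distance bounded below. That proof bounds the longest step and the number of steps of an optimal path, establishes convergence of the mean, applies Talagrand's inequality, confines optimal paths to small balls, and couples the sample with two locally uniform ones. The article \cite{FBMG} then passes to Euclidean steps and to nearby pairs of points.

Other treatments also import the main probabilistic estimate. Pointwise convergence on flat domains \cite{GJS} and local rates on manifolds \cite{GLMM} are derived from the bounds of \cite{HN2}. The recent extension of \eqref{eq:original} to path-dependent costs \cite{GJW} takes the limit theorem for Fermat distances as an input.

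The devices we use are classical, and our contribution is to show that they suffice. Obtaining a weak law from a one-sided bound and the mean is an idea going back to Hammersley and Welsh \cite{HW}. Block arguments for large deviations of lattice passage times are due to Grimmett and Kesten \cite{GK}; see also \cite{Kes}. Splitting a sum into independent subsums comes from Hoeffding \cite{Hoe}, and our chart is a triangular map as in Knothe \cite{Kno}. Cutting an optimal path into pieces of small diameter is done as in \cite{GJS}. The scheme of transferring a flat Poisson estimate to finitely many charts, and then conditioning on the number of points, is also used in \cite{DGM} for random geometric graphs.

\subsection{Structure of the Paper}
Section \ref{sec:main} states the flat estimate (Proposition \ref{prop:flat}) and the existence of suitable charts (Lemma \ref{lem:chart}), and deduces the main result, Theorem \ref{thm:main}. Section \ref{sec:diagrams} records the consequence for persistence diagrams, and Section \ref{sec:conclusions} concludes. Proposition \ref{prop:flat} and Lemma \ref{lem:chart} are proved in full in Appendix \ref{app}.

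\section{Learning the Fermat Distance}\label{sec:main}

Throughout, $p>1$ and $\M\subseteq\RR^D$ is a smooth, closed, connected submanifold of dimension $d\ge1$ with the induced Riemannian metric. The set $\XX_n$ consists of $n$ independent points with smooth density $f\colon\M\to\RR_{>0}$. We write $|\cdot|$ for the Euclidean norm, $B(z,r)$ for a closed ball in $\RR^d$, and $B_r=B(0,r)$.

\begin{definition}[\cite{HDH}]
The \emph{population Fermat distance} is
\[
d_{f,p}(x,y)=\inf_\gamma\int_0^1 f(\gamma_t)^{-(p-1)/d}\,|\dot\gamma_t|\,dt,
\]
where $\gamma$ ranges over the piecewise smooth curves in $\M$ from $x$ to $y$.
\end{definition}

This is the distance of a Riemannian metric on a compact manifold. It therefore induces the usual topology and has minimizing geodesics.

\begin{definition}[see \cite{FBMG}]
A \emph{path} is a finite sequence $\gamma=(x_0,\dots,x_k)$ of points of a Euclidean space, and $\cost(\gamma)=\sum_{i<k}|x_{i+1}-x_i|^p$. For a set $\XX$, the \emph{sample Fermat distance} $d_{\XX,p}(x,y)$ is the infimum of the costs of the paths from $x$ to $y$ whose intermediate vertices lie in $\XX$.
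\end{definition}

By concatenation, $d_{\XX,p}$ satisfies the triangle inequality on $\XX$.

Set $\beta=1/(d+p+1)$. A family of events indexed by $L>0$ holds \emph{with overwhelming probability} (w.o.p.) if the complements have probability at most $\exp(-\theta L^{d\beta})$ for some $\theta>0$ and all large $L$. For events indexed by $n$ we take $L=n^{1/d}$, so that the bound reads $\exp(-\theta n^\beta)$. The notion is preserved by finite intersections. It does not change if the bound is multiplied by a power of $L$, or if $L$ is multiplied by a constant.

Let $\Pi$ be a Poisson process of intensity one in $\RR^d$. Let $q(u)$ be the point of $\Pi$ nearest to $u$, with ties broken lexicographically. Define
\begin{equation}\label{eq:mu}
T(u,v)=d_{\Pi,p}\big(q(u),q(v)\big),\qquad \mu=\inf_{t>0}\frac{\EE\,T(0,te_1)}{t}.
\end{equation}
Then $T$ is a pseudometric on $\RR^d$, and the law of $T(u,v)$ depends only on $|u-v|$. The path with a single step gives
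\begin{equation}\label{eq:onestep}
T(u,v)\le|q(u)-q(v)|^p\le\big(|u-v|+|q(u)-u|+|q(v)-v|\big)^p .
\end{equation}
Since $\PP(|q(u)-u|>r)=e^{-\Vol(B_r)}$, the right-hand side has moments of all orders. In particular $\mu<\infty$.

\begin{proposition}\label{prop:flat}
The constant $\mu$ is positive. For each $\varepsilon>0$, w.o.p.\ every point of $B_L$ is within distance $\varepsilon L$ of $\Pi$, and all $u,v\in\Pi\cap B_L$ satisfy
\[
\mu|u-v|-\varepsilon L\;\le\; d_{\Pi,p}(u,v)\;\le\; d_{\Pi\cap B_{2L},p}(u,v)\;\le\;\mu|u-v|+\varepsilon L .
\]
\end{proposition}

The lower bound applies to every path, while the upper bound is realized inside $B_{2L}$. This is what allows both to be used within a chart. The proof is in Appendix \ref{app}.

Recall that a \emph{correspondence} between compact metric spaces $(\XX,\rho_\XX)$ and $(\YY,\rho_\YY)$ is a subset of $\XX\times\YY$ that projects onto both factors. Its \emph{distortion} is the supremum of $|\rho_\XX(x,x')-\rho_\YY(y,y')|$ over its elements $(x,y)$ and $(x',y')$. The Gromov--Hausdorff distance $d_{GH}$ is half the infimum of the distortions of all correspondences.

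\begin{theorem}\label{thm:main}
Let $d_{n,p}=\mu^{-1}n^{(p-1)/d}d_{\XX_n,p}$, with $\mu$ as in \eqref{eq:mu}. For every $\varepsilon>0$ there is $\theta>0$ such that, for all large $n$,
\[
\PP\Big(d_{GH}\big((\M,d_{f,p}),(\XX_n,d_{n,p})\big)>\varepsilon\Big)\le\exp\big(-\theta n^{1/(d+p+1)}\big).
\]
\end{theorem}

The proof needs one fact from calculus, which is also verified in Appendix \ref{app}.

\begin{lemma}\label{lem:chart}
Let $z\in\M$, $\sigma=f(z)^{-p/d}$ and $\eta>0$. There are $r>0$ and a smooth embedding $\phi\colon B_{2r}\to\M$ with $\phi(0)=z$ that carries Lebesgue measure to $f\,d\Vol$ on its image, and such that for all distinct $u,v\in B_{2r}$ the ratios
\[
\frac{|\phi(u)-\phi(v)|^p}{\sigma|u-v|^p}\qquad\text{and}\qquad\frac{d_{f,p}(\phi(u),\phi(v))}{\sigma|u-v|}
\]
lie in $[e^{-\eta/2},e^{\eta/2}]$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\Q_n$ be a Poisson process on $\M$ with intensity $nf$. Conditioned on having $n$ points, it has the law of $\XX_n$. The conditioning event has probability $e^{-n}n^n/n!\ge1/(e\sqrt n)$, so it suffices to prove the theorem for $\Q_n$. Write
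\[
N=n^{1/d},\qquad \cost_n=\mu^{-1}N^{p-1}\cost,\qquad \rho_n=\mu^{-1}N^{p-1}d_{\Q_n,p},\qquad \rho=d_{f,p},
\]
and let $\Delta$ be the diameter of $(\M,\rho)$.

\smallskip
\emph{Local estimates.} Fix $\eta\in(0,1/2)$. Choose finitely many charts from Lemma \ref{lem:chart} so that the interiors of the sets $\phi(B_r)$ cover $\M$. Then choose $\delta\in(0,1)$ so that every closed $\rho$-ball of radius $3\delta$ lies in one of these sets. We claim that w.o.p.:
\begin{itemize}
\item[(a)] every point of $\M$ is within $\rho$-distance $\eta\delta$ of $\Q_n$;
\item[(b)] $\rho_n(x,y)\le e^{\eta}\rho(x,y)+\eta\delta$ for all $x,y\in\Q_n$ with $\rho(x,y)\le3\delta$;
\item[(c)] $\cost_n(\gamma)\ge e^{-\eta}\rho(x,y)-\eta\delta$ for all $x,y\in\Q_n$ and every path $\gamma$ in $\Q_n$ from $x$ to $y$ whose vertices are within $\rho$-distance $3\delta$ of $x$.
\end{itemize}
It is enough to check this for points and paths in a single set $\phi(B_r)$. Put $L=rN$ and $\Phi(u)=\phi(u/N)$. Then $\Phi^{-1}(\Q_n)$ is a Poisson process of intensity one on $B_{2L}$, which we regard as $\Pi\cap B_{2L}$. Up to factors in $[e^{-\eta/2},e^{\eta/2}]$, paths and points in $B_{2L}$ satisfy
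\[
\cost_n(\Phi(\gamma))\approx\frac{\sigma}{\mu N}\cost(\gamma),\qquad \rho(\Phi(u),\Phi(v))\approx\frac{\sigma}{N}|u-v| .
\]
Apply Proposition \ref{prop:flat} with some $\varepsilon'<1$. Its three estimates become (a), (b) and (c), with additive errors at most $e^{\eta/2}\sigma r\varepsilon'\max(1,1/\mu)$. This is less than $\eta\delta$ for small $\varepsilon'$, and the claim follows. From now on assume (a)--(c), and let $x,y\in\Q_n$.

\smallskip
\emph{Upper bound.} Divide a minimizing $\rho$-geodesic from $x$ to $y$ into $k=\lceil\Delta/\delta\rceil$ equal arcs. By (a), each interior division point can be moved by at most $\eta\delta$ to a point of $\Q_n$. Consecutive points are then at most $3\delta$ apart. As $k\delta\le\Delta+1$, summing (b) gives
\begin{equation}\label{eq:up}
\rho_n(x,y)\le e^\eta\big(\rho(x,y)+2k\eta\delta\big)+k\eta\delta\le\rho(x,y)+9\eta(\Delta+1).
\end{equation}

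\smallskip
\emph{Lower bound.} Take a path realizing $\rho_n(x,y)$. By \eqref{eq:up}, each of its steps has Euclidean length $O(N^{-(p-1)/p})$, with a deterministic constant. By compactness, each step then joins points at $\rho$-distance at most $\delta$, once $n$ exceeds a deterministic threshold. Cut the path at its first vertex at $\rho$-distance at least $\delta$ from $x$, and repeat from that vertex until $y$ is reached. Every piece stays within $2\delta$ of its starting point, so (c) applies to it. Let $\ell_1,\dots,\ell_j$ be the $\rho$-distances between the endpoints of the pieces. Since $\ell_i\ge\delta$ for $i<j$,
\begin{equation}\label{eq:low}
\rho_n(x,y)\ge\sum_{i=1}^j(e^{-\eta}\ell_i-\eta\delta)\ge(e^{-\eta}-\eta)\sum_{i=1}^j\ell_i-\eta\delta\ge(1-2\eta)\rho(x,y)-\eta .
\end{equation}

\smallskip
By \eqref{eq:up} and \eqref{eq:low}, $|\rho_n-\rho|\le9\eta(\Delta+1)$ on $\Q_n\times\Q_n$. By (a), the set $\{(z,x)\in\M\times\Q_n:\rho(z,x)\le\eta\}$ is a correspondence, and its distortion is at most $9\eta(\Delta+1)+2\eta$. Taking $\eta$ small in terms of $\varepsilon$ and $\Delta$ finishes the proof.
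\end{proof}

\begin{remark}[Almost sure convergence]
The bound in Theorem \ref{thm:main} is summable in $n$. By the Borel--Cantelli lemma, $(\XX_n,d_{n,p})$ converges to $(\M,d_{f,p})$ almost surely.
\end{remark}

\section{Consequences for Persistent Homology}\label{sec:diagrams}

Let $\Filt$ be the Vietoris--Rips or the intrinsic \v{C}ech filtration of a metric space. Write $\dgm$ for its persistence diagram over a fixed field, and $d_b$ for the bottleneck distance. The stability theorem \cite[Theorem 5.2]{CDSO} says that totally bounded metric spaces $\XX$ and $\YY$ satisfy
\[
d_b\big(\dgm(\Filt(\XX)),\dgm(\Filt(\YY))\big)\le2\,d_{GH}(\XX,\YY).
\]
Combining it with Theorem \ref{thm:main}, in the same way as in \cite{FBMG}, gives the following.

\begin{corollary}\label{cor:diagrams}
For every $\varepsilon>0$ there is $\theta>0$ such that, for all large $n$,
\[
\PP\Big(d_b\big(\dgm(\Filt(\M,d_{f,p})),\dgm(\Filt(\XX_n,d_{n,p}))\big)>\varepsilon\Big)\le\exp\big(-\theta n^{1/(d+p+1)}\big).
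\]
\end{corollary}

\section{Conclusions and Future Work}\label{sec:conclusions}

At a fixed accuracy $\varepsilon$, the convergence of Fermat distances does not require an analysis of their fluctuations. A qualitative estimate at one scale suffices, because spatial independence turns it into a stretched exponential bound at larger scales. Like \eqref{eq:original}, our result does not say how $\theta$ depends on $\varepsilon$; for local estimates in which $\varepsilon$ shrinks with $n$, see \cite{GLMM}. We do not claim that the exponent $1/(d+p+1)$ is optimal. It comes only from the truncation in Lemma \ref{lem:upper}, which is the natural place to look for an improvement.

\appendix
\section{Proof of Auxiliary Results}\label{app}

We prove Proposition \ref{prop:flat} through three lemmas, and then prove Lemma \ref{lem:chart}. We begin with the upper bound. Write
\[
T_L(u,v)=d_{\Pi\cap B_{2L},p}\big(q(u),q(v)\big)\ge T(u,v).
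\]

\begin{lemma}\label{lem:upper}
For each $\varepsilon>0$, w.o.p.\ all $u,v\in B_L$ satisfy
\[
|q(u)-u|\le L^\beta\qquad\text{and}\qquad T_L(u,v)\le\mu|u-v|+\varepsilon L .
\]
\end{lemma}

\begin{proof}
Let $L$ be large and put $h=L^\beta$, so that $h^d=L/h^{p+1}=L^{d\beta}$ and $h^p=o(L)$. Every point of $B_L$ is within $\sqrt d$ of the set $G=\ZZ^d\cap B_L$, which has $O(L^d)$ elements. Let $H$ be the event that $|q(u)-u|\le h$ for all $u\in B_L$. If $H$ fails, some ball $B(g,h/2)$ with $g\in G$ contains no point of $\Pi$. Hence $H$ holds w.o.p.

Fix $\eta\in(0,1)$. By \eqref{eq:mu}, there is $R>0$ with $\EE\,T(0,Re_1)<(\mu+\eta)R$. For $|z-z'|=R$ define
\[
Y(z,z')=d_{\Pi\cap B(z,2h),p}\big(q(z),q(z')\big)\,\mathbf 1\big\{|q(z)-z|\le h,\ |q(z')-z'|\le h\big\}.
\]
Once $h\ge R$, this variable is determined by $\Pi\cap B(z,2h)$ and is at most $(3h)^p$. Its law does not depend on the pair $z,z'$. As $L\to\infty$ it tends to $T(z,z')$, because every path lies in some ball, and it is dominated by the integrable variable $|q(z)-q(z')|^p$. Therefore $\EE\,Y(z,z')\le(\mu+\eta)R$ for large $L$. Put $s=\eta/(3h)^p$ and $\mu'=(1+\eta)(\mu+\eta)$. Since $e^x\le1+(1+\eta)x$ on $[0,\eta]$,
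\[
\EE\,e^{sY(z,z')}\le e^{s\mu'R}.
\]

Given $g,g'\in G$, place points $z_0=g,z_1,\dots,z_k$ at spacing $R$ along the segment from $g$ to $g'$, where $k=\lfloor|g-g'|/R\rfloor$. Let $Y_i=Y(z_{i-1},z_i)$ and $m=\lceil5h/R\rceil$. The $Y_i$ with $i$ in a given residue class modulo $m$ depend on disjoint balls, so they are independent. By H\"older's inequality,
\[
\EE\exp\Big(\frac sm\sum_{i=1}^kY_i\Big)\le\prod_{j=1}^m\Big(\EE\exp\Big(s\sum_{i\equiv j\bmod m}Y_i\Big)\Big)^{1/m}\le\exp\Big(\frac sm\,\mu'|g-g'|\Big).
\]
By Markov's inequality, the bound
\begin{equation}\label{eq:sum}
\sum_{i=1}^kY_i\le\mu'|g-g'|+\eta L
\end{equation}
fails with probability at most $\exp(-\eta sL/m)$. As $sL/m$ is of order $L/h^{p+1}=L^{d\beta}$, w.o.p.\ \eqref{eq:sum} holds for all $O(L^{2d})$ pairs $g,g'$.

Assume this event and $H$. Then $q(B_L)\subseteq B_{2L}$, so $T_L$ satisfies the triangle inequality on $B_L$. We have $T_L(z_{i-1},z_i)\le Y_i$, since $B(z_{i-1},2h)\subseteq B_{2L}$. Also, a single step gives $T_L(z,z')\le(3h)^p$ for $z,z'\in B_L$ with $|z-z'|\le h$. Given $u,v\in B_L$, choose $g,g'\in G$ within $\sqrt d$ of $u$ and $v$ respectively. Passing through $u,z_0,\dots,z_k,v$, we get
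\[
T_L(u,v)\le\mu'\big(|u-v|+2\sqrt d\big)+\eta L+2(3h)^p .
\]
Since $|u-v|\le2L$, this is at most $\mu|u-v|+\varepsilon L$ when $\eta$ is small and $L$ is large.
\end{proof}

Because $\mu$ is an infimum, the upper bound already implies a law of large numbers. It also identifies $\mu$ with the time constant of \cite{HN}.

\begin{lemma}\label{lem:weak}
As $t\to\infty$, $T(0,te_1)/t\to\mu$ in mean, and hence in probability.
\end{lemma}

\begin{proof}
Let $Z_t=T(0,te_1)/t-\mu$. By \eqref{eq:mu}, $\EE Z_t\ge0$, so $\EE|Z_t|\le2\,\EE Z_t^+$. For every $\eta>0$,
\[
\EE Z_t^+\le\eta+\big(\EE Z_t^2\cdot\PP(Z_t>\eta)\big)^{1/2}.
\]
By \eqref{eq:onestep}, $\EE Z_t^2$ grows at most polynomially in $t$. By Lemma \ref{lem:upper} with $L=t$, $\PP(Z_t>\eta)$ decays faster than any power of $t$. Thus $\EE|Z_t|\to0$.
\end{proof}

The next lemma passes from one scale to all larger ones. Given $\eta\in(0,1/6)$ and $R,a>0$, a \emph{crossing at $z$} is a path from an arbitrary point of $B(z,\eta R)$ to an arbitrary point of the sphere $\partial B(z,R)$ whose intermediate vertices lie in $\Pi\cap B(z,R)$. We call $z$ \emph{bad} if some crossing at $z$ costs less than $aR$. This event is determined by $\Pi\cap B(z,R)$, and its probability does not depend on $z$.

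\begin{lemma}\label{lem:blocks}
For each $\eta\in(0,1/6)$ there is $\kappa=\kappa(\eta,d)>0$ with the following property. If $R,a>0$ are such that $\PP(0\text{ is bad})\le\kappa$, then w.o.p.
\[
T(u,v)\ge a\big(|u-v|-6\eta L\big)\qquad\text{for all }u,v\in\Pi\cap B_L .
\]
\end{lemma}

\begin{proof}
Call the points of $(\eta R/\sqrt d)\ZZ^d$ \emph{sites}. Every point of $\RR^d$ is within $\eta R$ of a site. The number $K$ of sites in $B_{2R}$ depends only on $\eta$ and $d$. Put $\kappa=(4K)^{-K/\eta}$. From any $j$ distinct sites we can greedily select at least $j/K$ whose mutual distances exceed $2R$. The selected sites are bad independently, so all $j$ sites are bad with probability at most $\kappa^{j/K}=(4K)^{-j/\eta}$.

A \emph{chain} is a sequence of distinct sites that starts in $B_{2L}$ and has consecutive terms at distance at most $2R$. There are at most $CL^dK^k$ chains of $k$ sites, where $C=C(\eta,R,d)$, and each has $2^k$ subsets. Hence the probability that, for some $k\ge1$, some chain of $k$ sites contains at least $\eta(k+L/R)$ bad sites is at most
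\[
CL^d\sum_{k\ge1}(2K)^k(4K)^{-k-L/R}=CL^d(4K)^{-L/R}.
\]
Since $d\beta<1$, w.o.p.\ there is no such chain. Assume this.

Let $\gamma$ be a path in $\Pi$ from $u$ to $v$, where $u,v\in\Pi\cap B_L$. View it as a polygonal curve $\gamma\colon[0,1]\to\RR^d$, and set $t_0=0$. Given $t_i$, choose a site $z_i$ within $\eta R$ of $\gamma(t_i)$. If $v\in B(z_i,R)$, put $k=i$ and stop. Otherwise let $t_{i+1}$ be the \emph{last} time at which $\gamma$ is in $B(z_i,R)$.

By construction $|\gamma(t_{i+1})-z_i|=R$, and $|\gamma(t_j)-z_i|\ge R$ for all $j>i$. So the sites $z_i$ are distinct, and the procedure stops because the curve is bounded. Moreover, $(z_0,\dots,z_{k-1})$ is a chain (empty if $k=0$), and
\[
|u-v|\le(k+1)(1+\eta)R .
\]
For $i<k$, the portion of $\gamma$ from time $t_i$ until it next meets $\partial B(z_i,R)$ is a crossing at $z_i$, and it ends no later than $t_{i+1}$. Inserting the endpoints of these portions as new vertices does not increase the cost of $\gamma$, because $s^p+t^p\le(s+t)^p$ for $s,t\ge0$. Each $z_i$ with $i<k$ that is not bad therefore contributes at least $aR$, and
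\[
\cost(\gamma)\ge aR\big(k-\eta(k+L/R)\big)\ge a\big((1-2\eta)|u-v|-R-\eta L\big).
\]
The lemma follows, since $|u-v|\le2L$ and $R\le\eta L$ for large $L$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:flat}]
Lemma \ref{lem:upper} gives the covering statement and the upper bound. For the rest we apply Lemma \ref{lem:blocks} twice.

\smallskip
\emph{Small balls give $\mu>0$.} Take $\eta=1/24$, and take $R$ so small that $\PP(\Pi\cap B_R\ne\emptyset)\le\kappa$. If $\Pi\cap B_R$ is empty, every crossing at $0$ is a single step of length at least $R/2$. So Lemma \ref{lem:blocks} applies with $a=(R/2)^p/R$. W.o.p.\ the points $u=q(0)$ and $v=q(Le_1/2)$ lie in $B_L$ at distance $L/2+O(L^\beta)$, and hence
\[
T(0,Le_1/2)=T(u,v)\ge aL/4-O(L^\beta).
\]
Lemma \ref{lem:weak} now gives $\mu\ge a/2>0$.

\smallskip
\emph{Large balls give the lower bound.} Take any $\eta\in(0,1/6)$ and put $a=(1-6\eta)\mu$. Let $W$ be a finite set of unit vectors such that every unit vector is within $\eta$ of $W$. By Lemmas \ref{lem:upper} and \ref{lem:weak}, with probability tending to $1$ as $R\to\infty$,
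\begin{align}
T(u,v)&\le\mu|u-v|+\mu\eta R/2&&\text{for all }u,v\in B_R,\label{eq:good1}\\
T(0,Rw)&>(1-\eta)\mu R&&\text{for all }w\in W.\label{eq:good2}
\end{align}
We claim that for large $R$ these inequalities prevent $0$ from being bad. Suppose that a crossing at $0$ costs less than $aR$. Each of its steps is shorter than $(\mu R)^{1/p}$, which is at most $\eta R$ for large $R$ because $p>1$. So the crossing has intermediate vertices. The first and last of them, $u,v\in\Pi\cap B_R$, satisfy $T(u,v)<aR$, $|u|\le2\eta R$ and $|v-Rw|\le2\eta R$ for some $w\in W$. By \eqref{eq:good1},
\[
T(0,Rw)\le T(0,u)+T(u,v)+T(v,Rw)\le aR+5\mu\eta R=(1-\eta)\mu R,
\]
which contradicts \eqref{eq:good2}.

Thus $\PP(0\text{ is bad})\to0$ as $R\to\infty$. Since $\kappa$ does not depend on $R$, we can fix an $R$ to which Lemma \ref{lem:blocks} applies. Then w.o.p.\ all $u,v\in\Pi\cap B_L$ satisfy
\[
d_{\Pi,p}(u,v)\ge(1-6\eta)\mu\big(|u-v|-6\eta L\big)\ge\mu|u-v|-18\eta\mu L .
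\]
It remains to choose $\eta$ with $18\eta\mu\le\varepsilon$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:chart}]
Take a smooth local parametrization $\psi$ of $\M$ with $\psi(0)=z$. After a linear change of variables, $\psi'(0)$ is $f(z)^{-1/d}$ times a linear isometry. The pull-back of $f\,d\Vol$ by $\psi$ then has a smooth positive density $g$ with $g(0)=1$. The map
\[
F(u)=\Big(\int_0^{u_1}g(t,u_2,\dots,u_d)\,dt,\ u_2,\dots,u_d\Big)
\]
fixes $0$, has Jacobian determinant $g$, and $F'(0)$ is the identity. So $\phi=\psi\circ F^{-1}$ is an embedding near $0$ that carries Lebesgue measure to $f\,d\Vol$, and $\phi'(0)=\psi'(0)$.

Let $u,v\to0$ with $u\ne v$. Continuity of $\phi'$ gives
\[
|\phi(u)-\phi(v)|=\big(f(z)^{-1/d}+o(1)\big)|u-v|,
\]
so the first ratio tends to $1$. The image under $\phi$ of the segment from $u$ to $v$ has $d_{f,p}$-length $(\sigma+o(1))|u-v|$, since $f(z)^{-(p-1)/d}f(z)^{-1/d}=\sigma$. Conversely, a minimizing $d_{f,p}$-geodesic from $\phi(u)$ to $\phi(v)$ shrinks to $z$, so its length is at least
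\[
\big(f(z)^{-(p-1)/d}+o(1)\big)|\phi(u)-\phi(v)|=(\sigma+o(1))|u-v| .
\]
Hence the second ratio also tends to $1$, and any sufficiently small $r$ works.
\end{proof}

\end{document}
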